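\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\seg}{\widetilde{\boldsymbol{x}}}
\newcommand{\lab}{\widetilde{\rho}}
\newcommand{\mingap}{\lambda_{\min}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{A short proof of consistency for clustering-based change-point estimation in highly dependent time-series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample made of stationary ergodic blocks is considered, where the number of blocks is unknown but the number of distinct process distributions is given. Khaleghi and Ryabko showed that the number and the locations of the changes can then be estimated consistently, by clustering the segments between candidate change-points. A short proof of their theorem is presented. It rests on the fact that frequencies need only be bounded from below, so that one counting inequality and dominated convergence replace the original case analysis. The same inequality yields a consistent list of candidates, which the original proof takes from earlier work.
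\end{abstract}

\section{Introduction}
In change-point estimation one observes a sequence $\x=X_1,\dots,X_n$ whose distribution switches at $\kappa$ unknown times, and seeks to recover these times. We are concerned with the setting in which each of the $\kappa+1$ blocks comes from a stationary ergodic process, about which nothing else is known. Frequencies then converge to probabilities, but they may do so arbitrarily slowly.

In this generality no procedure can decide consistently whether two samples have the same distribution \citep{Rdiscr}, and so $\kappa$ cannot be learned from the data alone. \citet{KR13} found that one more piece of information is enough, namely the number $r$ of distinct distributions. A system that alternates between a working and a faulty regime has $r=2$, for example, however often it switches. Given $r$ and a lower bound on the block lengths, their algorithm, CluBChaPo, cuts $\x$ at a list of candidate change-points, groups the segments into $r$ clusters, and keeps the candidates at which the cluster changes. Their main theorem says that this is asymptotically consistent.

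\textbf{Main Results.}
We give a short proof of this theorem, for the same algorithm and distance, with an arbitrary consistent list of candidates and with almost sure convergence.

Most of the original proof goes into showing that each segment is close to the distribution that generates most of it. The segments are split into two classes according to their end-points, and the second class is split further. For each class the frequencies are decomposed exactly, with boundary terms, and the distance is truncated in dimension, in resolution and in space. None of these steps is needed here. Since frequencies have total mass at most one, it suffices to bound them from below. Lower bounds pass through change-points at no cost, because joining two sequences destroys no occurrence of a pattern. This gives a single statement about \emph{all} long windows of $\x$ (Lemma~\ref{lem:win}), in which the candidates play no part. The theorem follows in two paragraphs.

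The lemma also gives a brief construction of a consistent list of candidates (Proposition~\ref{prop:list}). The proof of the theorem does not use this construction. We include it so that the whole method is derived here from the convergence of frequencies.

\textbf{Related Work.}
The theorem is due to \citet{KR13}. Our comparisons refer to that text; we have not examined the proof in the conference version \citep{KR14}. The result is restated by \citet[Theorem~4.6]{R19}, who refers to the original papers for full proofs, and its key lemma is reused by \citet{KR19}. We know of no shorter complete proof. The first consistent list of candidates was obtained by \citet{KR12}. Known $\kappa$ is treated by \citet{RR10} for one change and by \citet{KR16} for several.

The ingredients of our argument are not new, and the contribution lies in how they are combined. Writing the count in a window as a difference of two prefix counts is a step of the original proof. Uniform estimates over long windows, and the comparison of a window containing a change with a mixture, go back to \citet{RR10} and \citet{KR12,KR16}. The reduction to a one-sided bound is the device of \citet{Sch47}. For the clustering step we keep the argument of \citet{Rclust} and \citet{KR13}, which analyses the farthest-point rule of \citet{Gon85}. Our list of candidates uses the distance between the two halves of a window, as do \citet{KR16}. The triangular profile of such statistics is familiar from moving-sum methods \citep[see, e.g.,][]{EK18}.

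\textbf{Organization.}
Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:prob} the model. The algorithm and the theorem are stated in Section~\ref{sec:main}, and the theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:list} constructs the list of candidates, and Section~\ref{sec:disc} closes with some comments.

\section{Preliminaries}\label{sec:pre}
For $m,l\ge1$ let $B^{m,l}$ be the partition of $\R^m$ into half-open dyadic cubes of side $2^{-l}$, and let $\Q$ be the countable set of all these cubes. Fix positive summable weights $w_1,w_2,\dots$, for instance $w_j=1/(j(j+1))$, and put $w(B):=w_mw_l$ for $B\in B^{m,l}$. A common factor has no effect on what follows, so we take $\sum_jw_j=1$. For $f:\Q\to\R$ set
\[
\|f\|:=\sum_{B\in\Q}w(B)\,|f(B)|.
\]

Let $\y=Y_{1..t}=(Y_1,\dots,Y_t)$ be a real sequence and $B$ a cube of dimension $m$. The number of \emph{occurrences} of $B$ in $\y$ is
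\[
N(\y,B):=\#\{i:\ 1\le i\le t-m+1,\ Y_{i..i+m-1}\in B\}.
\]
Its \emph{frequency} $\nu(\y,B)$ is $N(\y,B)/(t-m+1)$ if $t\ge m$, and $0$ otherwise. A \emph{process distribution} $\rho$ is the law of an infinite real sequence $Y$, and $\rho(B)$ denotes the probability that $Y_{1..m}\in B$. If $\rho$ is stationary ergodic, then for each $B\in\Q$, almost surely,
\begin{equation}\label{eq:erg}
\lim_{t\to\infty}\nu(Y_{1..t},B)=\rho(B).
\end{equation}
This is Birkhoff's theorem; \citet{KR13} take it as the definition of ergodicity.

\begin{defn}[Distributional distance and its estimates]
For process distributions $\rho,\rho'$ and finite sequences $\y,\y'$ let
\begin{gather*}
d(\rho,\rho'):=\|\rho-\rho'\|,\qquad
\hat d(\y,\rho):=\|\nu(\y,\cdot)-\rho\|,\\
\hat d(\y,\y'):=\|\nu(\y,\cdot)-\nu(\y',\cdot)\|.
\end{gather*}
\end{defn}
These quantities come from one norm, so they obey the triangle inequality. The probabilities of the cubes determine a process distribution, so $d$ is a metric \citep[see][]{Gray88}. As each $B^{m,l}$ is a partition, we have $\|\nu(\y,\cdot)\|\le1=\|\rho\|$. In particular $d\le2$. Moreover, summing the identity $|z|=2z^+-z$, where $z^+:=\max\{z,0\}$, with $z=\rho(B)-\nu(\y,B)$ and weights $w(B)$, we obtain Scheff\'e's inequality
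\begin{equation}\label{eq:sch}
\hat d(\y,\rho)\le2\sum_{B\in\Q}w(B)\bigl(\rho(B)-\nu(\y,B)\bigr)^+.
\end{equation}

\section{Problem Formulation}\label{sec:prob}
Fix $\kappa\ge0$ and \emph{change-points} $\theta_1<\dots<\theta_\kappa$ in $(0,1)$. Put $\theta_0:=0$, $\theta_{\kappa+1}:=1$ and $\mingap:=\min_{k=1..\kappa+1}(\theta_k-\theta_{k-1})$. Let $Y^1,\dots,Y^{\kappa+1}$ be infinite random sequences on one probability space, with stationary ergodic laws $\rho_1,\dots,\rho_{\kappa+1}$. They may depend on each other in any way. We assume that $\rho_k\ne\rho_{k+1}$ for $k=1..\kappa$, and write $r$ for the number of distinct laws.

A \emph{window} of the sample $\x=X_{1..n}$ is an integer interval $I=(a,b]\subseteq(0,n]$, and $X_I:=X_{a+1..b}$. The indices $\pi_k:=\lfloor n\theta_k\rfloor$ divide $(0,n]$ into \emph{blocks} $J_k:=(\pi_{k-1},\pi_k]$. For each $n$ and $k$, the sequence $X_{J_k}$ is a run of consecutive terms of $Y^k_{1..n}$. Taking the initial terms gives the model as formalized by \citet{KR16}; taking $X_t=Y^k_t$ for $t\in J_k$ is also allowed.

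An estimator receives $\x$, $r$ and a number $\lambda\in(0,\mingap]$, and returns $\hat\kappa$ and $\hat\theta_1<\dots<\hat\theta_{\hat\kappa}$. It is \emph{asymptotically consistent} if, almost surely, $\hat\kappa=\kappa$ for all large $n$ and $\hat\theta_k\to\theta_k$ for $k=1..\kappa$. Only large samples matter, so we assume $n\ge2/\lambda$ throughout.

\begin{defn}[List-estimator]
A \emph{$\lambda$-list} is a set $\Psi\subset(0,1)$, possibly empty, such that distinct points of $\Psi\cup\{0,1\}$ are at distance at least $\lambda$. A \emph{list-estimator} $\Upsilon$ maps $(\x,\lambda)$ to a $\lambda$-list. It is \emph{consistent at $\lambda$} if, almost surely,
\[
\lim_{n\to\infty}\dist\bigl(\theta_k,\Upsilon(\x,\lambda)\bigr)=0,\qquad k=1..\kappa,
\]
where the distance to the empty set is infinite.
\end{defn}
Thus a consistent list misses no change-point, but it may contain spurious ones. The following statement \citep[cf.][]{KR12} is proved in Section~\ref{sec:list}.

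\begin{prop}\label{prop:list}
There is a list-estimator which, for all data as above, is consistent at every $\lambda\in(0,\mingap]$.
\end{prop}

\section{Main Result}\label{sec:main}
\begin{algorithm}[ht]
\caption{CluBChaPo$(\x,\lambda,r)$ of \citet{KR13}}\label{alg}
\begin{enumerate}
\item \textbf{Candidates.} Let $\psi_1<\dots<\psi_p$ be the integers $\lfloor ns\rfloor$, $s\in\Upsilon(\x,\lambda)$. Put $\psi_0:=0$ and $\psi_{p+1}:=n$.
\item \textbf{Segments.} Put $I_i:=(\psi_{i-1},\psi_i]$ and $\seg_i:=X_{I_i}$ for $i=1..p+1$.
\item \textbf{Clusters.} Put $c_1:=1$. Breaking ties arbitrarily, choose the other centers and assign the segments by
\begin{align*}
c_j&:=\argmax_{i=1..p+1}\ \min_{j'<j}\hat d(\seg_i,\seg_{c_{j'}}),&&j=2..r,\\
T(i)&:=\argmin_{j=1..r}\ \hat d(\seg_i,\seg_{c_j}),&&i=1..p+1.
\end{align*}
\item \textbf{Output.} Return the points $\psi_i/n$, $i=1..p$, for which $T(i)\ne T(i+1)$, and their number $\hat\kappa$.
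\end{enumerate}
\end{algorithm}

\begin{thm}[\citealp{KR13}]\label{thm:main}
Let $\x$ be generated as in Section~\ref{sec:prob} by $r$ distinct stationary ergodic distributions. For every $\lambda\in(0,\mingap]$ and every list-estimator $\Upsilon$ that is consistent at $\lambda$, Algorithm~\ref{alg} is asymptotically consistent.
\end{thm}

The idea of the proof is as follows. A pattern occurs in any prefix of $Y^k_{1..n}$ the expected number of times, up to an error $o(n)$. Subtracting prefixes and joining the resulting runs, we see that it occurs in any window of $\x$ at least the expected number of times, up to $o(n)$. By \eqref{eq:sch}, every long window is then close to the mixture of the distributions that generate it. Each segment $\seg_i$ is long and lies almost entirely in one block, so it is close to the distribution of that block. The segments therefore form $r$ tight and well-separated groups, which Step~3 finds.

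\medskip\noindent\textbf{Remark~1~(Conventions).}
Two points of the original statement are made explicit here. First, the original pseudocode lets $i$ stop at $p$ in Step~3. This is a misprint, since Step~4 uses the cluster of segment $p+1$. Second, the original definition requires the list to be consistent for $\lambda<\mingap$, whereas the theorem allows $\lambda=\mingap$. Its proof, like ours, uses consistency at the value of $\lambda$ supplied, and this cannot be avoided. Indeed, a list-estimator may return the empty list at $\lambda=1/2$ and still be consistent whenever $\lambda<\mingap$, but it then misses a single change at $\theta_1=1/2$. Proposition~\ref{prop:list} includes the value $\lambda=\mingap$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We need one lemma. With a nonempty window $I$ associate the process distribution
\[
\bar\rho_I:=\sum_{k=1}^{\kappa+1}\frac{|I\cap J_k|}{|I|}\,\rho_k.
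\]

\begin{lem}\label{lem:win}
For every $\alpha\in(0,1)$, almost surely,
\[
\lim_{n\to\infty}\ \max_{|I|\ge\alpha n}\hat d(X_I,\bar\rho_I)=0,
\]
where the maximum is over windows $I\subseteq(0,n]$.
\end{lem}

\begin{proof}
Almost surely \eqref{eq:erg} holds for all the $Y^k$ and all $B\in\Q$ at once. Fix such an outcome. For a cube $B$ of dimension $m$ put
\[
e_n(B):=m+2\max_k\max_{0\le t\le n}\bigl|N(Y^k_{1..t},B)-t\rho_k(B)\bigr|.
\]
The absolute value is $o(t)$ by \eqref{eq:erg}, and the maximum of the first $n$ terms of an $o(t)$ sequence is $o(n)$. Hence $e_n(B)=o(n)$. Cutting a sequence in two destroys fewer than $m$ occurrences of $B$, so for $0\le a\le b\le n$,
\[
N(Y^k_{a+1..b},B)\ge N(Y^k_{1..b},B)-N(Y^k_{1..a},B)-m\ge(b-a)\rho_k(B)-e_n(B).
\]
Now $X_I$ is obtained by joining $\kappa+1$ such runs, of lengths $|I\cap J_k|\ge0$, and joining destroys no occurrence. Thus, for $|I|\ge\alpha n$,
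\[
\nu(X_I,B)\ge\frac{N(X_I,B)}{|I|}\ge\bar\rho_I(B)-\frac{(\kappa+1)e_n(B)}{\alpha n}.
\]
Trivially, we also have $\bar\rho_I(B)-\nu(X_I,B)\le\sum_k\rho_k(B)$. So \eqref{eq:sch} gives
\[
\max_{|I|\ge\alpha n}\hat d(X_I,\bar\rho_I)\le2\sum_{B\in\Q}w(B)\min\Bigl\{\frac{(\kappa+1)e_n(B)}{\alpha n},\ \sum_k\rho_k(B)\Bigr\}.
\]
Each term tends to $0$, and $\sum_Bw(B)\sum_k\rho_k(B)=\kappa+1$ is finite. The sum therefore tends to $0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every segment has length $|I_i|\ge\lfloor n\lambda\rfloor\ge n\lambda/2$. Fix an outcome on which the list is consistent and Lemma~\ref{lem:win} holds with $\alpha=\lambda/2$. For $k=0..\kappa+1$ let $\hat\pi_k$ be a point of $\{\psi_0,\dots,\psi_{p+1}\}$ nearest to $\pi_k$. Then $\Delta:=\max_k|\hat\pi_k-\pi_k|=o(n)$, so for large $n$ we have $0=\hat\pi_0<\dots<\hat\pi_{\kappa+1}=n$. Each $I_i$ lies in exactly one interval $(\hat\pi_{k-1},\hat\pi_k]$; give it the \emph{label} $\lab_i:=\rho_k$. All $r$ labels are used, and
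\begin{equation}\label{eq:lab}
\lab_i\ne\lab_{i+1}\iff\psi_i\in\{\hat\pi_1,\dots,\hat\pi_\kappa\}.
\end{equation}
At most $2\Delta$ points of $I_i$ lie outside $J_k$. Since $d\le2$, this gives $d(\bar\rho_{I_i},\lab_i)\le4\Delta/|I_i|\le8\Delta/(n\lambda)$. Hence $\max_i\hat d(\seg_i,\lab_i)\to0$ by Lemma~\ref{lem:win}. Fix $\delta>0$ smaller than every nonzero distance $d(\rho_k,\rho_{k'})$. By the triangle inequality, for all large $n$ and all $i,i'$,
\begin{equation}\label{eq:sep}
\hat d(\seg_i,\seg_{i'})<\delta\iff\lab_i=\lab_{i'}.
\end{equation}

Consider Step~3 for such an $n$. While fewer than $r$ centers have been chosen, some segment has a label that none of them has. By \eqref{eq:sep} it is at distance at least $\delta$ from all of them. The same then holds for the next center, which therefore has a new label. So the $r$ centers carry each label exactly once, and by \eqref{eq:sep} every segment is assigned to the center with its own label. By \eqref{eq:lab}, Step~4 returns exactly $\hat\pi_1/n,\dots,\hat\pi_\kappa/n$. Thus $\hat\kappa=\kappa$ and $|\hat\theta_k-\theta_k|\le(\Delta+1)/n\to0$.
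\end{proof}

\section{Proof of Proposition~\ref{prop:list}}\label{sec:list}
Put $h:=\lfloor n\lambda/2\rfloor\ge n\lambda/4$. For $s\in[\lambda,1-\lambda]$ let $t:=\lfloor ns\rfloor$, and compare the adjacent windows $L:=(t-h,t]$ and $R:=(t,t+h]$ by setting
\[
g(s):=\hat d(X_L,X_R).
\]
Let $\Upsilon(\x,\lambda)$ be a $\lambda$-list $\Psi$ that maximizes the score $G(\Psi):=\sum_{s\in\Psi}g(s)$. The score depends on $\Psi$ only through the set $\{\lfloor ns\rfloor:s\in\Psi\}$. It is therefore enough to compare finitely many lists, fixed in advance, and to take the first maximizer.

\begin{proof}[Proof of consistency]
Let $\lambda\le\mingap$, and fix an outcome on which Lemma~\ref{lem:win} holds with $\alpha=\lambda/4$. Each block has at least $\lfloor n\lambda\rfloor\ge2h$ points, so at most one $k\in1..\kappa$ satisfies $|t-\pi_k|<h$. If none does, then $L\cup R$ lies in one block and $\bar\rho_L=\bar\rho_R$. If one does, then $L\cup R\subseteq J_k\cup J_{k+1}$ and $|L\cap J_k|-|R\cap J_k|=h-|t-\pi_k|$, so that
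\[
\bar\rho_L-\bar\rho_R=\Bigl(1-\frac{|t-\pi_k|}{h}\Bigr)(\rho_k-\rho_{k+1}).
\]
Write $d_k:=d(\rho_k,\rho_{k+1})>0$. By Lemma~\ref{lem:win}, uniformly in $s$,
\[
g(s)=\sum_{k=1}^{\kappa}d_k\Bigl(1-\frac2\lambda|s-\theta_k|\Bigr)^++o(1).
\]
A $\lambda$-list has at most $1/\lambda$ points, and at most one of them is at distance less than $\lambda/2$ from a given $\theta_k$. Hence, uniformly over $\lambda$-lists $\Psi$,
\[
G(\Psi)=\sum_{k=1}^{\kappa}d_k\Bigl(1-\frac2\lambda\dist(\theta_k,\Psi)\Bigr)^++o(1).
\]
The set $\{\theta_1,\dots,\theta_\kappa\}$ is itself a $\lambda$-list, with score $\sum_kd_k+o(1)$. The maximizer scores at least as much. Since the $k$th term is at most $d_k$, each term must tend to $d_k$, which means that $\dist(\theta_k,\Upsilon(\x,\lambda))\to0$ for every $k$.
\end{proof}

\noindent\textbf{Remark~2~(Computing the list).}
The function $g$ requires at most $n$ evaluations of $\hat d$. Given a $\lambda$-list $s_1<\dots<s_p$, put $s'_0:=0$ and $s'_i:=\max\{\lfloor ns_i\rfloor/n,\ s'_{i-1}+\lambda\}$. By induction $\lfloor ns_i\rfloor/n\le s'_i\le s_i$, so $s'_1,\dots,s'_p$ is a $\lambda$-list with the same score. A maximizer can thus be found by dynamic programming over the $O(n/\lambda)$ points of $[\lambda,1-\lambda]$ of the form $t/n+j\lambda$ with integers $t,j\ge0$.

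\section{Discussion}\label{sec:disc}
Both stages of the method, finding the candidates and discarding the spurious ones, follow from Lemma~\ref{lem:win} by deterministic arguments. Because the lemma covers all long windows simultaneously, it does not matter that the segments are chosen from the data, or where their end-points fall.

The only property of the processes that we used is \eqref{eq:erg}. The proofs therefore apply also to nonstationary sequences whose frequencies converge almost surely to process distributions $\rho_k$, an extension that \citet{KR16} point out for known $\kappa$. Likewise, $\hat d$ may be computed with $m\le m_n$ and $l\le l_n$ for any $m_n,l_n\to\infty$, since this changes all distances by a uniform $o(1)$.

Finally, the proof shows that for large $n$ the algorithm returns precisely the candidates nearest to the true changes. Its eventual accuracy is thus that of the list. Any almost sure rate that a list-estimator attains under stronger assumptions is inherited by the final estimates, up to a rounding error of order $1/n$.

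\end{document}
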